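# A Sharp Threshold for Fast Convergence of Sinkhorn's Algorithm on Random Point Clouds

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropic optimal transport is usually computed by running Sinkhorn's algorithm on samples, and the theory of linear convergence says little about this case. For regularization $\varepsilon$, the classical contraction factor is $1-e^{-O(1/\varepsilon)}$, while the known polynomial improvements require a continuous marginal. We determine the rate on samples. First, take two clouds of $n$ points, drawn from densities bounded above and below on $k$-dimensional convex bodies, one of which is smooth and uniformly convex. We show that the algorithm contracts globally at rate $1-\Theta(\varepsilon)$ as soon as $\varepsilon\gtrsim(\log n/n)^{2/k}$. Second, we show that this threshold is sharp up to logarithms for $k\ge3$: below it, the contraction factor for independent samples is exponentially close to one. Finally, for samples from a curved manifold and an arbitrary target, the threshold is $n^{-1/k}$ up to logarithms, whatever the ambient dimension.

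## 1 Introduction

Entropic regularization has made optimal transport a routine tool in machine learning [9]. The regularized problem is solved by Sinkhorn's algorithm, which alternately rescales the rows and columns of a kernel matrix. One wants the regularization $\varepsilon$ to be small, so the main theoretical question is how the number of iterations grows with $1/\varepsilon$.

For general finite problems there are two kinds of guarantee. Linear convergence holds with a contraction factor exponentially close to one [12]. Alternatively, the dependence on $1/\varepsilon$ is polynomial, but so is the dependence on the target accuracy [1, 11, 13]. Chizat, Delalande and Vaškevičius [8] showed that a density removes this trade-off. When one marginal has a bounded log-density on a convex set, they obtain the factor $1-\Theta(\varepsilon^2)$, which improves to the optimal $1-\Theta(\varepsilon)$ under conditions such as log-concavity. Chiarini, Conforti, Greco and Tamanini [7] obtain polynomial rates from Talagrand's transport inequality, including on manifolds.

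An empirical measure has no density and satisfies no such inequality. The continuous theory therefore does not cover the matrices on which the algorithm is run, and it is not evident how many samples restore the continuous rate. The closest work on discrete problems addresses neighboring questions. Berman [2] shows, for grids and quasi-Monte Carlo discretizations of smooth densities, that $O(\varepsilon^{-1}\log\varepsilon^{-1})$ iterations approximate the unregularized potential to accuracy $O(\varepsilon\log\varepsilon^{-1})$. This gives no contraction toward the solution of the discrete problem. Wang [21] describes the iterates of a fixed discrete problem as $\varepsilon\to0$, and leaves open the regime between his and Berman's. Stromme [20] bounds the statistical error of empirical potentials on a manifold polynomially in $1/\varepsilon$.

We show that sampled problems undergo a phase transition governed by the intrinsic dimension $k$. For two samples from convex bodies, the optimal continuous rate holds down to $\varepsilon\approx n^{-2/k}$, with no smoothness assumption on the densities. Below that scale, for $k\ge3$, the linear rate degenerates exponentially. On a curved manifold with an arbitrary target, the transition occurs at $\varepsilon\approx n^{-1/k}$. To our knowledge, these are the first global rates of order $1-\Theta(\varepsilon)$ when both marginals are empirical, and the first matching thresholds.

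Section 2 reduces the rate to a relaxation time. Section 3 states the threshold for two samples, and Section 4 treats curved supports. Section 5 lists what remains open. The proofs are in the appendices.

## 2 Setup and Preliminaries

Let $\alpha,\beta$ be finitely supported probability measures, with $\beta$ having at least two atoms, and let $c$ be a cost. The entropic plan $\pi^*$ minimizes $\int c\,d\pi+\varepsilon\,\mathrm{KL}(\pi\,|\,\alpha\otimes\beta)$ over couplings of $\alpha$ and $\beta$. For a function $\psi$ on the atoms of $\beta$, define
$$
p_x^\psi(y)=\frac{\beta(y)e^{\psi(y)-c(x,y)/\varepsilon}}{Z_\psi(x)},\qquad \pi^\psi(dx,y)=\alpha(dx)\,p^\psi_x(y),\qquad \beta^\psi=\int p_x^\psi\,d\alpha(x),
$$
where $Z_\psi(x)$ normalizes $p_x^\psi$. Then $\pi^*=\pi^{\psi^*}$, where $\psi^*$ solves $\beta^{\psi^*}=\beta$ and is unique up to constants.

> **Algorithm 1 (Sinkhorn).** Start from any $\psi_0$. For $t=0,1,\dots$, set $\psi_{t+1}=T\psi_t$, where $T\psi=\psi-\log(\beta^\psi/\beta)$.

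We measure the error by $\Delta(\psi)=\mathrm{KL}(\pi^*|\pi^\psi)$. The dual suboptimality gap equals $\varepsilon\Delta(\psi)$.

**Definition 1.** The *contraction factor* $\rho$ is the smallest nonnegative number such that $\Delta(T\psi)\le\rho\,\Delta(\psi)$ for every $\psi$ in the range of $T$.

Let $W$ be the largest value of $c(x,y)-c(x,y')-c(x',y)+c(x',y')$ over the supports. As shown in Appendix B, every initialization satisfies
$$
\Delta(\psi_t)\le\rho^{\,t-1}\,W/\varepsilon\qquad(t\ge1).\tag{1}
$$
For comparison, the classical analysis [12] contracts the oscillation of $\psi_t-\psi^*$ by the factor $\tanh^2(W/4\varepsilon)$.

**Definition 2.** For a probability measure $\lambda$ in the variable $x$, let $\mathcal E_{\lambda,\psi}(f)=\int\mathrm{Var}_{p_x^\psi}(f)\,d\lambda(x)$. The *relaxation time* $\tau_\lambda(\psi)$ is the smallest $\tau$ such that, for all $f$,
$$
\mathrm{Var}_{\int p_x^\psi d\lambda}(f)\le\tau\,\mathcal E_{\lambda,\psi}(f).
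$$

It is classical that $\tau_\alpha(\psi^*)$ determines the local rate [16]. For the global rate, it suffices to control potentials whose marginal is at least half the target, even though the iterates themselves need not have this property.

**Proposition 1.** *Let $\bar\tau=\sup\{\tau_\alpha(\psi):\beta^\psi\ge\beta/2\}$. Then*
$$
\frac1{32\bar\tau+18W/\varepsilon}\le1-\rho\le\frac2{\tau_\alpha(\psi^*)}.
$$

Adding a function of $x$ alone or of $y$ alone to the cost at most reparametrizes $\psi$. We may therefore replace $|x-y|^2/2$ by $-\langle x,y\rangle$. We write $|A|$ for the volume of a set $A$.

## 3 The Threshold for Two Samples

**Assumption 1.** The sets $X,Y\subset\mathbb R^k$, $k\ge2$, are convex bodies. The probability measures $\mu$ on $X$ and $\nu$ on $Y$ have densities with values in $[1/\kappa,\kappa]$. The measures $\alpha$ and $\beta$ are the empirical measures of $n$ i.i.d. points from $\mu$ and $m$ i.i.d. points from $\nu$. The cost is quadratic, taken in the form $-\langle x,y\rangle$.

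We call $Y$ *round* if there are $0<r_0\le R_0$ such that every boundary point of $Y$ lies on the boundary of a ball of radius $r_0$ contained in $Y$, and of a ball of radius $R_0$ containing $Y$. A $C^2$ boundary with positive curvature suffices. In this section, constants depend only on $k,\kappa,X,Y$, and $\asymp$ denotes equality up to such constants.

The function $u=\varepsilon\log Z_\psi$ is smooth and convex, and its gradient lies in $Y$. We study it through its sections, as in the regularity theory of the Monge–Ampère equation [6].

**Definition 3.** For $y\in Y$ and $h>0$, let
$$
g_y(x)=u(x)-\langle x,y\rangle-\min_X\,(u-\langle\cdot,y\rangle),\qquad S_y(h)=\{x\in X:g_y(x)\le h\}.
$$
For a convex body $A$, let $\|v\|_A=\max_A\langle\cdot,v\rangle-\min_A\langle\cdot,v\rangle$.

Under $\pi^\psi$, the law of $x$ given $y$ is proportional to $e^{-g_y/\varepsilon}\alpha$. The sample can therefore stand in for $\mu$ if every section $S_y(\varepsilon)$ contains enough points. Lipschitz continuity gives only $|S_y(\varepsilon)|\gtrsim\varepsilon^k$. The next lemma lets us improve this to $\varepsilon^{k/2}$.

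**Lemma 1.** *Let $Y$ be round, and let $u$ be any smooth convex function with gradient in $Y$. For $y\in Y$ and $h>0$, put*
$$
A=S_y(h),\qquad B=\{y'\in Y:\|y'-y\|_A\le h/2\}.
$$
*There is a constant $C$ such that $|A|\le1/C$ implies $|A|\,|B|\ge h^k/C$.*

All points of $B$ draw most of their mass from a bounded dilate of $A$. A section that is too small would have to supply more mass than it holds. This yields a comparison that is uniform over potentials, so the dependence of the potentials on the sample causes no difficulty.

**Proposition 2.** *Suppose that Assumption 1 holds and $Y$ is round. Let $\varepsilon,\delta\in(0,1]$ satisfy*
$$
\min(n,m)\ge C\varepsilon^{-k/2}\log\frac2{\varepsilon\delta}\tag{2}
$$
*for a sufficiently large constant $C$. With probability at least $1-\delta$, for all $\psi$ with $\beta^\psi\ge\beta/2$ and all atoms $y,y'$ of $\beta$,*
$$
\int p^\psi_x(y)\,d\alpha\asymp\int p^\psi_x(y)\,d\mu,\qquad
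\int p^\psi_x(y)p^\psi_x(y')\,d\alpha\asymp\int p^\psi_x(y)p^\psi_x(y')\,d\mu .
$$

**Theorem 1.** *Under the hypotheses of Proposition 2, with probability at least $1-\delta$,*
$$
\varepsilon/C\le1-\rho\le C\varepsilon .
$$
*In particular, from any initialization, Algorithm 1 reaches error $\Delta\le\gamma\le1$ within $O\big(\varepsilon^{-1}\log\frac2{\varepsilon\gamma}\big)$ iterations.*

The rate holds from the first iterate onward, and the densities may be discontinuous. The two samples need not be independent of each other, so self-transport is included. Condition (2) holds, for large $n$, at the regularization used to estimate transport maps in [19].

The relevant dimension is intrinsic. If the samples lie in two $k$-dimensional affine subspaces of $\mathbb R^d$, the quadratic cost reduces in coordinates to $-\langle x,Oy\rangle$ for a $k\times k$ matrix $O$. When $O$ is invertible, the theorem applies to $X$ and $OY$, and $d$ plays no role.

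Our second result shows that the exponent in (2) cannot be improved for any pair of such densities.

**Theorem 2.** *Suppose that Assumption 1 holds, $k\ge3$, $m=n$, and the two samples are independent. There is a constant $C$ such that, if $n\ge C$ and $\varepsilon\le n^{-2/k}/(C\log^{13}n)$, then with probability at least $1-(\log n)^C/n$,*
$$
1-\rho\le8\exp\left(-\frac{n^{-2/k}}{C\,\varepsilon\log^{12}n}\right).
$$

Thus, for round $Y$, the time $1/(1-\rho)$ is of order $1/\varepsilon$ when $\varepsilon\ge C(\log n/n)^{2/k}$. It exceeds every polynomial in $n$ and $1/\varepsilon$ when $\varepsilon\le n^{-2/k}\log^{-14}n$. The obstruction is a pair $(x_i,y_j)$ that exchanges exponentially little mass with the other points. Since the potentials depend on the whole sample, such a pair cannot simply be read off from a gap in the data. We find it by a counting argument that inserts one additional pair of points.

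## 4 Curved Supports and Arbitrary Targets

We now allow the first sample to lie on a curved manifold, and place no distributional assumption on the second.

**Assumption 2.** The space $M$ is a closed connected Riemannian manifold of dimension $k\ge2$ with Ricci curvature at least $-K$, where $K\ge0$, or a convex body in $\mathbb R^k$ with $K=0$. Its diameter is $D$. The density of $\mu$ with respect to volume has $\sup/\inf\le\kappa$. For each $y$, the function $c(\cdot,y)$ is $L$-Lipschitz, and $t\mapsto c(\gamma(t),y)-\Lambda t^2/2$ is concave along every unit-speed geodesic $\gamma$, where $\Lambda\ge0$.

For example, let $M\subset\mathbb R^d$ have second fundamental form bounded by $1/r$, and let $M$ and the target lie in a ball of radius $R$. The cost $|x-y|^2/2$ then has $L=2R$ and $\Lambda=1+2R/r$.

We control the rate by a functional inequality on $M$ with intrinsic constants, a technique used for Langevin dynamics in [3]. The inequality needed here, Lemma 3, is related to the strong concavity estimates for the semi-dual in [8, 10, 14].

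**Theorem 3.** *Suppose that Assumption 2 holds and $\varepsilon\le LD$. Put*
$$
\Gamma=\kappa e^{KD^2/8}D(2L+\Lambda D),\qquad N=\kappa e^{D\sqrt{(k-1)K}}\,(4LD/\varepsilon)^k .
$$
*Let $\alpha$ be the empirical measure of $n\ge12N\log(2N/\delta)$ i.i.d. points from $\mu$. With probability at least $1-\delta$, simultaneously for all finitely supported $\beta$,*
$$
1-\rho\ge\frac{\varepsilon}{11000\,\Gamma}.
$$

The ambient dimension does not appear, and $k$ appears explicitly only in the sample size. That sample size is roughly the square of the one in (2). This is necessary for a guarantee that covers every target.

**Proposition 3.** *Let $M\subset\mathbb R^d$ be a closed smooth $k$-dimensional submanifold, let $\mu$ have a bounded density on $M$, and let the cost be quadratic. Let $\alpha$ be the empirical measure of $n\ge2$ i.i.d. points from $\mu$. With probability at least $1-\delta$, there is a measure $\beta$ on at most $n$ points of the unit ball for which*
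$$
1-\rho\le16n\exp\left(-\frac{(\delta/n)^{1/k}}{C\varepsilon}\right),
$$
*where $C$ depends only on $M$ and $\mu$.*

## 5 Discussion

A point cloud inherits the continuous rate once it resolves the sets on which the conditional laws of the plan concentrate. These sets have volume at least of order $\varepsilon^k$ against an arbitrary target. Under the hypotheses of Theorem 1, conservation of mass raises this to $\varepsilon^{k/2}$.

Several questions remain. Theorems 1 and 2 leave a polylogarithmic gap. Theorem 2 does not cover $k=2$, and Theorem 1 does not cover two polytopes. Our lower bounds concern the linear rate over all initializations, so they are consistent with sublinear guarantees at moderate accuracy. Finally, the target in Proposition 3 depends on the sample. We do not know the threshold for independent samples from two fixed curved manifolds.

## References

[1] J. Altschuler, J. Niles-Weed, P. Rigollet. Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. *NeurIPS*, 2017.

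[2] R. Berman. The Sinkhorn algorithm, parabolic optimal transport and geometric Monge–Ampère equations. *Numer. Math.*, 2020.

[3] A. Block, Y. Mroueh, A. Rakhlin, J. Ross. Fast mixing of multi-scale Langevin dynamics under the manifold hypothesis. arXiv:2006.11166.

[4] S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.*, 2005.

[5] E. Bronshtein. ε-entropy of convex sets and functions. *Siberian Math. J.*, 1976.

[6] L. Caffarelli. Boundary regularity of maps with convex potentials II. *Ann. of Math.*, 1996.

[7] A. Chiarini, G. Conforti, G. Greco, L. Tamanini. A semiconcavity approach to stability of entropic plans and exponential convergence of Sinkhorn's algorithm. arXiv:2412.09235.

[8] L. Chizat, A. Delalande, T. Vaškevičius. Sharper exponential convergence rates for Sinkhorn's algorithm in continuous settings. *Math. Program.*, 2025.

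[9] M. Cuturi. Sinkhorn distances: lightspeed computation of optimal transport. *NeurIPS*, 2013.

[10] A. Delalande. Nearly tight convergence bounds for semi-discrete entropic optimal transport. *AISTATS*, 2022.

[11] P. Dvurechensky, A. Gasnikov, A. Kroshnin. Computational optimal transport: complexity by accelerated gradient descent is better than by Sinkhorn's algorithm. *ICML*, 2018.

[12] J. Franklin, J. Lorenz. On the scaling of multidimensional matrices. *Linear Algebra Appl.*, 1989.

[13] P. Ghosal, M. Nutz. On the convergence rate of Sinkhorn's algorithm. arXiv:2212.06000.

[14] J. Kitagawa, C. Letrouit, Q. Mérigot. Stability of optimal transport maps on Riemannian manifolds. Preprint, 2025.

[15] B. Klartag. Needle decompositions in Riemannian geometry. *Mem. Amer. Math. Soc.*, 2017.

[16] P. Knight. The Sinkhorn–Knopp algorithm: convergence and applications. *SIAM J. Matrix Anal. Appl.*, 2008.

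[17] A. Macbeath. A theorem on non-homogeneous lattices. *Ann. of Math.*, 1952.

[18] G. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.*, 1962.

[19] A.-A. Pooladian, J. Niles-Weed. Entropic estimation of optimal transport maps. arXiv:2109.12004.

[20] A. Stromme. Minimum intrinsic dimension scaling for entropic optimal transport. arXiv:2306.03398.

[21] G. Wang. Effective dynamics of the Sinkhorn algorithm in the regime of low entropy regularization. arXiv:2607.00665.

## A Prerequisite Geometry and Probability

We use the following standard results.

**John's theorem.** Every convex body $A\subset\mathbb R^k$ satisfies $x_A+G\subset A\subset x_A+kG$ for some point $x_A$ and some ellipsoid $G$ centered at zero. If $A=-A$, one can take $x_A=0$.

**Bronshtein's theorem [5].** Consider the convex functions on a fixed cube in $\mathbb R^k$ with a fixed bound on their sup norm and Lipschitz constant. For $0<t\le1$, they can be covered by $\exp(Ct^{-k/2})$ sup-norm balls of radius $t$.

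**Needle decomposition [15, Theorem 1.2].** Let $M$ be as in Assumption 2, with normalized volume $\lambda$, and let $F$ be bounded with $\int F\,d\lambda=0$. Then $\lambda$ is a mixture of probability measures, almost every one of which gives $F$ mean zero. Almost every one is either a point mass or is carried by a minimizing geodesic, with a smooth positive arclength density $h$ satisfying $(\log h)''\le K$.

**Bishop–Gromov inequality.** In the same setting, a ball of radius $r\le D$ has $\lambda$-measure at least $(r/D)^ke^{-D\sqrt{(k-1)K}}$. For a convex body this follows by homothety.

**Relative deviations [4, Theorem 5.1].** Let $\alpha$ be the empirical measure of $n$ i.i.d. points from $\mu$. For a class of sets of VC dimension $V$, put $\zeta=(V\log(2n+1)+\log(8/\delta))/n$. With probability at least $1-\delta$, every set $E$ in the class satisfies
$$
\mu(E)/2-2\zeta\le\alpha(E)\le2\mu(E)+4\zeta .
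$$

**Lemma 2.** *Under Assumption 1, let $C_0=4\kappa k^k$, $\eta\in(0,1]$, and $n\ge C\eta^{-1}\log(2/(\eta\delta))$. With probability at least $1-\delta$, every convex body $A\subset X$ with $|A|\ge\eta$ satisfies $|A|/C_0\le\alpha(A)\le C_0|A|$. The same holds for $\beta$ on $Y$, with $m$ in place of $n$.*

*Proof.* Ellipsoids have VC dimension at most $(k+1)(k+2)/2$, so for large $C$ we have $\zeta\le\eta/(8\kappa k^k)$. Apply the lower deviation bound to $x_A+G$, whose $\mu$-mass is at least $|A|/(\kappa k^k)$. Apply the upper bound to $x_A+kG$, whose $\mu$-mass is at most $\kappa k^k|A|$. ∎

## B Sinkhorn's Algorithm and the Relaxation Time

*Proof of Proposition 1.* Write $\beta(f)$ for the integral of $f$. The function $\Phi(\psi)=\int\log Z_\psi\,d\alpha$ is convex. Its gradient is $\beta^\psi$, and its Hessian form $\mathcal E_{\alpha,\psi}$ is positive definite modulo constants. From the definitions,
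$$
\Delta(\psi)=\Phi(\psi)-\Phi(\psi^*)-\beta(\psi-\psi^*).
$$
Jensen's inequality gives $\Phi(T\psi)-\Phi(\psi)=\int\log p_x^\psi(\beta/\beta^\psi)\,d\alpha\le0$. Hence
$$
\Delta(T\psi)\le\Delta(\psi)-\mathrm{KL}(\beta|\beta^\psi).\tag{3}
$$

Put $w=W/\varepsilon$. Every $\psi$ in the range of $T$, including $\psi^*$, has the form $-\log\int e^{a(x)-c(x,\cdot)/\varepsilon}d\alpha$. Thus $\varepsilon(\psi(y)-\psi(y'))$ lies between the minimum and maximum over $x$ of $c(x,y)-c(x,y')$. Fix such a $\psi$, and let $b$ be $\psi-\psi^*$ centered under $\beta$. Then $\|b\|_\infty\le\operatorname{osc}b\le w$. By convexity,
$$
\Delta(\psi)\le(\beta^\psi-\beta)(b)\le w,\tag{4}
$$
which proves (1).

We next bound $\Delta(\psi)$ from below. Let $s_0=1/(4\bar\tau+2w)$. For $0\le s\le s_0$, the probability vector $\beta_s=(1+sb)\beta$ is at least $\beta/2$. Let $\psi^s$ be the solution of $\beta^{\psi^s}=\beta_s$ with $\beta(\psi^s)=\beta(\psi^*)$. It exists because $\Phi-\beta_s(\cdot)$ is coercive modulo constants, and it is smooth in $s$ by the inverse function theorem.

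Write $f=\partial_s\psi^s$, and let $\|\cdot\|$ be the norm of $L^2(\beta)$. Differentiating the equation for $\psi^s$ and testing against $f$ gives
$$
\frac{\|f\|^2}{2\bar\tau}\le\frac{\mathrm{Var}_{\beta_s}(f)}{\bar\tau}\le\mathcal E_{\alpha,\psi^s}(f)=\beta(bf)\le\|b\|\,\|f\| .
$$
Therefore $\|\psi^{s_0}-\psi^*\|\le2\bar\tau s_0\|b\|\le\|b\|/2$. The tangent inequalities for $\Phi$ at $\psi^{s_0}$ and at $\psi^*$ now yield
$$
\Delta(\psi)\ge(\beta_{s_0}-\beta)(\psi-\psi^{s_0})=s_0\,\beta\big(b\,(b-\psi^{s_0}+\psi^*)\big)\ge\tfrac12s_0\|b\|^2 .
$$

Let $H=\sum_y(\sqrt{\beta^\psi}-\sqrt\beta)^2$, so that $H\le\mathrm{KL}(\beta|\beta^\psi)$. Substitute
$$
\beta^\psi-\beta=(\sqrt{\beta^\psi}-\sqrt\beta)^2+2\sqrt\beta\,(\sqrt{\beta^\psi}-\sqrt\beta)
$$
into (4) to obtain
$$
\Delta(\psi)\le wH+2\|b\|\sqrt H\le wH+\tfrac12\Delta(\psi)+4H/s_0 .
$$
So $\Delta(\psi)\le(32\bar\tau+18w)H$, and (3) gives the first inequality.

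For the second, write $\tau^*=\tau_\alpha(\psi^*)$. We may assume $\tau^*>1$. The derivative $T'$ of $T$ at $\psi^*$ is self-adjoint in $L^2(\beta)$ and satisfies $\beta(f\,(f-T'f))=\mathcal E_{\alpha,\psi^*}(f)$. It therefore has a centered eigenvector $f$ with eigenvalue $1-1/\tau^*$. Take $\psi=T(\psi^*+\theta f)$. A second-order expansion gives $\Delta(T\psi)/\Delta(\psi)\to(1-1/\tau^*)^2$ as $\theta\to0$. Hence $\rho\ge1-2/\tau^*$. ∎

Both of our convergence guarantees compare the sample with its population, for which we need the following estimate.

**Lemma 3.** *Under Assumption 2, $\tau_\mu(\psi)\le1+\Gamma/\varepsilon$ for every finitely supported $\beta$, every $\psi$ and every $\varepsilon>0$.*

*Proof.* Fix $f$, and let $F(x)$ and $V(x)$ be its mean and variance under $p_x^\psi$. By the law of total variance, it suffices to prove $\mathrm{Var}_\mu F\le(\Gamma/\varepsilon)\int V\,d\mu$.

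Restrict all functions to a unit-speed minimizing geodesic, and suppose first that the restricted costs are smooth. With $U=\log Z_\psi$ and moments taken under $p_x^\psi$,
$$
F'=-\frac{\mathrm{Cov}(f,c')}\varepsilon,\qquad U''=\frac{\mathrm{Var}(c')}{\varepsilon^2}-\frac{\mathbb E\,c''}\varepsilon,\qquad |U'|\le\frac L\varepsilon .
$$
Hence $\int\mathrm{Var}(c')/\varepsilon^2\le B:=(2L+\Lambda D)/\varepsilon$. By Cauchy–Schwarz, for $a<b$,
$$
(F(b)-F(a))^2\le B\int_a^bV(t)\,dt.\tag{5}
$$
Mollifying the restricted costs preserves $L$ and $\Lambda$, so (5) also holds without smoothness.

Let $h$ be a needle density, with distribution function $H$. For $a<t<b$, the bound $(\log h)''\le K$ gives $\min(h(a),h(b))\le e^{KD^2/8}h(t)$. Consequently
$$
H(t)(1-H(t))\le D\min\Big(\sup_{a<t}h(a),\ \sup_{b>t}h(b)\Big)\le De^{KD^2/8}h(t).
$$
Integrating (5) against $h(a)h(b)$ over $a<b$ gives
$$
\mathrm{Var}_hF\le B\int VH(1-H)\le BDe^{KD^2/8}\int Vh .
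$$
Average over the needle decomposition of $F-\int F\,d\lambda$ to get the same inequality for $\lambda$. Passing from $\lambda$ to $\mu$ costs a factor of at most $\kappa$. ∎

## C Proofs from Section 3

The cost is now $-\langle x,y\rangle$. The letters $c$ and $C$ denote positive constants depending on $k,\kappa,X,Y$.

### C.1 Above the threshold

*Proof of Lemma 1.* We first record a consequence of roundness: if $Y$ contains a segment of length $\ell$ with midpoint $q$, then it contains a half-ball of radius $c\ell$ centered at $q$.

Indeed, let $t$ be the distance from $q$ to $\partial Y$. The outer ball at a nearest boundary point gives $t\ge\ell^2/(8R_0)$. If $t\ge r_0$, the claim follows from $\ell\le2R_0$. Otherwise the inner ball at that point has a center $o$ with $|q-o|=r_0-t$. This ball contains $q+z$ whenever $\langle z,q-o\rangle\le0$ and $|z|^2\le r_0t$, which proves the claim.

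Take $x_A+G\subset A\subset x_A+kG$ from John's theorem. Let $a$ be the shortest semi-axis of $G$, and put $N_G(v)=\max_{z\in G}\langle z,v\rangle$. Then $2N_G(v)\le\|v\|_A\le2kN_G(v)$. The symmetric convex body $E=\{v:\|v\|_A\le h/2\}$ therefore satisfies
$$
|E|\ge ch^k/|A|,\qquad \sup_{v\in E}|v|\le h/(4a).\tag{6}
$$

The set $A$ contains no ball of radius greater than $ka$. On the other hand, for $t\le\operatorname{diam}X$, the points of $X$ within distance $t$ of $x_A$ include a ball of radius $ct$, by homothety. If $|A|$ is small enough, then so is $a$, and some point of $X\setminus A$ lies within distance $Ca$ of $x_A$. By continuity, there is $x\in X$ with $g_y(x)=h$ and $|x-x_A|\le Ca$.

Put $v=\nabla u(x)-y$. Convexity gives $\langle v,x'-x\rangle\le g_y(x')-h$ for all $x'\in X$. Taking $x'$ to be a minimizer of $g_y$ shows that $\|v\|_A\ge h$. Taking $x'\in x_A+G$ shows that $N_G(v)\le\langle v,x-x_A\rangle\le Ca|v|$.

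Thus $v'=hv/(2\|v\|_A)$ belongs to $E$ and has length at least $ch/a$. Moreover $y+v'\in Y$, since this point lies on the segment from $y$ to $\nabla u(x)$. So $Y$ contains a half-ball of radius $ch/a$ centered at $y+v'/2$. By (6), for some constant $\theta\in(0,1/2]$, this half-ball contains half the volume of $y+v'/2+\theta E$. That set lies in $y+E$. Hence $|B|\ge\theta^k|E|/2\ge ch^k/|A|$. ∎

*Proof of Proposition 2.* Let $\eta=c_1\varepsilon^{k/2}$, where $c_1$ is a small constant chosen below. By (2), the conclusion of Lemma 2 holds for both samples with probability at least $1-\delta$. The rest of the argument is deterministic.

Fix $\psi$ with $\beta^\psi\ge\beta/2$, and let $u=\varepsilon\log Z_\psi$. Fix $y\in Y$, and let $x_0$ minimize $g_y$ on $X$. For $t\ge1$, convexity gives
$$
S_y(th)\subset x_0+t(S_y(h)-x_0),\qquad |S_y(th)|\le t^k|S_y(h)|.\tag{7}
$$
In particular, $|S_y(h)|$ is continuous in $h>0$.

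We claim that $|S_y(\varepsilon)|\ge\eta$. If not, choose $h>\varepsilon$ such that $A=S_y(h)$ has volume exactly $\eta$, and let $B$ be as in Lemma 1. For an atom $y'\in B$, the conditional law of $x$ given $y'$ under $\pi^\psi$ is proportional to $e^{-\tilde g/\varepsilon}\alpha$, where
$$
\tilde g(x)=g_y(x)-\langle x-x_0,y'-y\rangle .
$$
By (7) and the definition of $B$, the last inner product has absolute value at most $\max(h,g_y(x))/2$. So $\tilde g\le3h/2$ on $A$, and $\tilde g\ge g_y/2$ outside $A$.

For an integer $j_0\ge3$, the conditional probability of $\{g_y>j_0h\}$ is therefore at most
$$
\sum_{j\ge j_0}\frac{\alpha(S_y((j+1)h))}{\alpha(A)}\,e^{-(j-3)h/(2\varepsilon)}\le C_0^2\sum_{j\ge j_0}(j+1)^ke^{-(j-3)/2}.
$$
Choose $j_0$, depending only on $k$ and $\kappa$, to make this at most $1/2$. Since the first marginal of $\pi^\psi$ is $\alpha$,
$$
\beta^\psi(B)\le2\alpha(S_y(j_0h))\le2C_0j_0^k\,\eta .
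$$
For small $c_1$, Lemma 1 gives $|B|\ge c\varepsilon^k/\eta=c\eta/c_1^2\ge\eta$. Hence
$$
\beta^\psi(B)\ge\frac{\beta(B)}2\ge\frac{c\,\eta}{2C_0c_1^2}.
$$
The two bounds contradict each other when $c_1$ is small enough. This proves the claim for every $y\in Y$.

Lemma 2 now applies to every section of height at least $\varepsilon$. For $q\in\{1,2\}$ and $\lambda\in\{\alpha,\mu\}$,
$$
e^{-2}\lambda(S_y(\varepsilon))\le\int e^{-qg_y/\varepsilon}d\lambda\le\sum_{j\ge0}e^{-j}\lambda(S_y((j+1)\varepsilon)).
$$
By (7), both outer expressions are of order $|S_y(\varepsilon)|$. So the integrals against $\alpha$ and $\mu$ are comparable.

Finally, as functions of $x$, the kernel $p_x^\psi(y)$ is proportional to $e^{-g_y/\varepsilon}$, and $p_x^\psi(y)p_x^\psi(y')$ is proportional to $e^{-2g_{(y+y')/2}/\varepsilon}$. The midpoint belongs to $Y$, so both comparisons follow. ∎

*Proof of Theorem 1.* Work on the same event. We have
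$$
\mathcal E_{\lambda,\psi}(f)=\frac12\sum_{y,y'}(f(y)-f(y'))^2\int p_x^\psi(y)p_x^\psi(y')\,d\lambda ,
$$
and comparable measures have comparable variances. Proposition 2 thus gives $\tau_\alpha(\psi)\le C\tau_\mu(\psi)$ whenever $\beta^\psi\ge\beta/2$. Lemma 3, applied on $X$ with density ratio $\kappa^2$, yields $\bar\tau\le C/\varepsilon$. Since $W\le C$, Proposition 1 gives $1-\rho\ge c\varepsilon$. The iteration count follows from (1).

For the reverse bound, take $\psi=\psi^*$ and let $f(y)$ be the first coordinate of $y$. Then $\mathrm{Var}_{p_x^\psi}(f)=\varepsilon\,\partial_{11}u(x)$. Since $\nabla u\in Y$, integration along lines parallel to the first axis gives $\int_X\partial_{11}u\le C$. Hence
$$
\mathcal E_{\alpha,\psi^*}(f)\le C\,\mathcal E_{\mu,\psi^*}(f)\le C\varepsilon .
$$
Fix two closed balls in $Y$ with disjoint projections onto the first axis. For small $c_1$, Lemma 2 applies to both, so $\mathrm{Var}_\beta f\ge c$. Therefore $\tau_\alpha(\psi^*)\ge c/\varepsilon$, and Proposition 1 finishes the proof. ∎

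### C.2 Below the threshold

Assume the hypotheses of Theorem 2. Set
$$
\ell=\log n,\qquad r=(\ell/n)^{1/k},\qquad s=\theta\,n^{-2/k}\ell^{-12},
$$
where $\theta\in(0,1]$ is a constant fixed in Lemma 5. Until then, $c$ and $C$ do not depend on $\theta$, and $n$ is large in terms of $\theta$. We assume $\varepsilon\le s/(20\ell)$.

The matrix $P=n\pi^*$ is doubly stochastic and has the form
$$
P_{ij}=\exp\big((\langle x_i,y_j\rangle-a_i-b_j)/\varepsilon\big).
$$
Normalize $b_1=0$. In this subsection, let
$$
u(x)=\max_j\,(\langle x,y_j\rangle-b_j),\qquad v(y)=\max_i\,(\langle x_i,y\rangle-a_i).
$$
The largest entry of each row and column lies in $[1/n,1]$. Therefore
$$
u(x_i)\le a_i\le u(x_i)+s,\qquad v(y_j)\le b_j\le v(y_j)+s.\tag{8}
$$
Both functions are $C$-Lipschitz, so $|a_i|,|b_j|\le C$. By Birkhoff's theorem, $P$ is a convex combination of at most $n^2$ permutation matrices. Some permutation $\sigma$ thus has $P_{i\sigma(i)}\ge n^{-2}$ for all $i$, which gives
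$$
a_i+b_{\sigma(i)}\le\langle x_i,y_{\sigma(i)}\rangle+s.\tag{9}
$$

We first show that $u$ is nearly affine on fairly large sets around the sample points. The reason is that $u$ has only $n$ free parameters, which is too few to place many of its creases near each $x_i$. The sets we use are variants of Macbeath regions [17].

**Lemma 4.** *Tile $\mathbb R^k$ by cubes of side $r$. With probability at least $1-3/n$, each cube contains at most $C\ell$ points of either sample, and there are symmetric convex bodies $A_i\subset[-r,r]^k$ such that*
$$
u(x_i+z)+u(x_i-z)-2u(x_i)\le6s\quad(z\in A_i),\qquad
\Big(\prod_i|A_i|\Big)^{1/n}\ge\frac{c\,\theta}{n\,\ell^{2k+12}} .
$$
*On the same event, there are bodies $A'_j$ with these properties for $v$ at the points $y_j$.*

*Proof.* The occupancy bound fails with probability at most $1/n$, by Chernoff's inequality and a union bound. For the statement about $u$, condition on $y_1,\dots,y_n$.

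*A net of potentials.* By (8), the vector $b$ is within $s$ of the values of a bounded Lipschitz convex function. Apply Bronshtein's theorem at accuracy $n^{-2/k}$, and then refine each of the $n$ coordinates to accuracy $s$. This gives a set $\mathcal N$ of vectors with entries bounded by $C$, depending only on the $y_j$, such that
$$
\#\mathcal N\le(C\ell^{12}/\theta)^n
$$
and $b$ is always within $s$ of some $\bar b\in\mathcal N$ in sup norm.

*The bodies.* Fix $\bar b\in\mathcal N$. Let $\bar u(x)=\max_j(\langle x,y_j\rangle-\bar b_j)$, and let $j(x)$ be the least maximizing index. For each cube $Q$ meeting $X$, let $J_Q$ be the set of indices that attain the maximum somewhere in the closed concentric cube $3Q$. For $x\in Q$, put
$$
t_l(x)=s+\bar u(x)-\langle x,y_l\rangle+\bar b_l\in[s,C],
$$
$$
A(x)=\big\{z\in[-r,r]^k:\ |\langle z,y_{j(x)}-y_l\rangle|\le t_l(x)\text{ for all }l\in J_Q\big\}.
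$$
For $z\in A(x)$, the maximum at $x+z$ is attained in $J_Q$. Hence $\bar u(x+z)\le\bar u(x)+\langle z,y_{j(x)}\rangle+s$. The second difference of $\bar u$ at $x$ is thus at most $2s$ on $A(x)$. If $\|b-\bar b\|_\infty\le s$, that of $u$ is at most $6s$.

*An integral bound.* We claim that
$$
\int_Q\frac{dx}{|A(x)|}\le C\,\ell^k(\#J_Q)^{k+1}.\tag{10}
$$
Consider any bounded set defined by finitely many constraints $|\langle z,w_a\rangle|\le t_a$. Choose $k$ of the vectors $w_a/t_a$ with the largest absolute determinant. By Cramer's rule, each of the others is a combination of these with coefficients in $[-1,1]$. The set therefore contains the parallelepiped given by the chosen constraints, shrunk by a factor $k$. It follows that
$$
\frac1{|A(x)|}\le C\sum_I\frac{|\det(w_a)_{a\in I}|}{\prod_{a\in I}t_a(x)},
$$
where $I$ ranges over the $k$-element sets of constraints defining $A(x)$.

Restrict to the part of $Q$ where $j(x)=j$. There each constraint is of one of two types. Either $w_a$ is a coordinate vector and $t_a=r$, or $t_a$ is an affine function with gradient $w_a$ and values in $[s,C]$. For a term with nonzero determinant, change variables to $(\langle x,w_a\rangle)_{a\in I}$. The Jacobian cancels the determinant. A factor of the first type integrates to at most $1$, and one of the second type to at most $\log(C/s)\le C\ell$. Summing over $I$ and over $j\in J_Q$ proves (10).

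*A union bound.* At most $Cr^{-k}$ cubes meet $X$. By (10), for a suitable $c$, the function
$$
q_{\bar b}(x)=\frac{c\,r^k}{\ell^k(\#J_Q)^{k+1}|A(x)|}\qquad(x\in Q)
$$
has $\mu$-integral at most one. The $x_i$ are i.i.d. and independent of the $y_j$. By Markov's inequality, with probability at least $1-e^{-n}$,
$$
\prod_iq_{\bar b}(x_i)\le e^n\,\#\mathcal N\qquad\text{for all }\bar b\in\mathcal N.\tag{11}
$$

*The size of $J_Q$.* We use Minty's parametrization [18]. If $l$ is maximizing at $x$ and $l'$ at $x'$, then $\langle x-x',y_l-y_{l'}\rangle\ge0$. Hence
$$
|x-x'|^2+|y_l-y_{l'}|^2\le|(x+y_l)-(x'+y_{l'})|^2 .
$$
Group the pairs $(x,l)$, with $x$ in some $3Q$ and $l$ maximizing at $x$, according to the cube containing $x+y_l$. There are at most $Cr^{-k}$ groups. Within a group, both $x$ and $y_l$ range over sets of diameter at most $\sqrt k\,r$. Under the occupancy bound, each group thus involves at most $C$ cubes $Q$ and $C\ell$ indices $l$.

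It follows that $\sum_Q\#J_Q\le C\ell r^{-k}=Cn$. Each $Q$ contains at most $C\ell$ of the $x_i$. So the arithmetic mean of $\#J_Q$ over the sample is at most $C\ell$, and so is its geometric mean.

Take $\bar b$ within $s$ of $b$, and set $A_i=A(x_i)$. Then (11) gives
$$
\Big(\prod_i|A_i|\Big)^{1/n}\ge\frac{c\,r^k}{\ell^{2k+1}}\cdot\frac\theta{\ell^{12}}=\frac{c\,\theta}{n\,\ell^{2k+12}} .
$$
The argument for $v$ is symmetric. The total failure probability is at most $1/n+2e^{-n}\le3/n$. ∎

Next we consider the pairs that could be added to the sample while interacting very little with it:
$$
\mathcal H=\{(x,y)\in X\times Y:\ \langle x,y\rangle\ge u(x)+v(y)+s\}.
$$

**Lemma 5.** *If $\theta$ is a sufficiently small constant, then $(\mu\otimes\nu)(\mathcal H)\ge n^{-1}\ell^{-C}$ on the event of Lemma 4.*

*Proof.* Let $j=\sigma(i)$, $z\in A_i$ and $z'\in A_j'$. We have $u(x_i-z)\ge\langle x_i-z,y_j\rangle-b_j$. Combining this with Lemma 4, (8) and (9) gives
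$$
u(x_i+z)\le a_i+\langle z,y_j\rangle+7s .
$$
In the same way, $v(y_j+z')\le b_j+\langle x_i,z'\rangle+7s$. Using (9) again,
$$
\langle x_i+z,y_j+z'\rangle-u(x_i+z)-v(y_j+z')\ge\langle z,z'\rangle-15s.\tag{12}
$$

Put $V_i=|A_i||A'_{\sigma(i)}|$. We claim that $\langle z,z'\rangle\ge cV_i^{1/k}$ on a subset of $A_i\times A'_j$ of volume at least $cV_i$. By John's theorem, the two bodies contain the images of the unit ball under matrices $O,O'$ with $|\det O\det O'|\ge cV_i$. The top singular value $\varsigma$ of $O^\top O'$ is then at least $cV_i^{1/k}$. Let $e,e'$ be the corresponding unit singular vectors. If $|\xi-e/2|\le1/10$ and $|\xi'-e'/2|\le1/10$, then $\langle O\xi,O'\xi'\rangle\ge\varsigma/10$. This proves the claim.

By Lemma 4, the geometric mean of the $V_i$ is at least $V_0=c\,\theta^2n^{-2}\ell^{-4k-24}$. Since $k\ge3$,
$$
V_0/s^k=c\,\theta^{2-k}\ell^{8k-24}\ge c/\theta .
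$$
Fix $\theta$ so small that $V_i\ge V_0/2$ makes the lower bound in the claim at least $16s$.

By the AM–GM inequality, the indices with $V_i\ge V_0/2$ satisfy $\sum V_i\ge nV_0/2$. Discard those for which $x_i+[-r,r]^k\not\subset X$ or $y_{\sigma(i)}+[-r,r]^k\not\subset Y$. The boundaries of $X$ and $Y$ meet at most $Cr^{1-k}$ cubes, so at most $C\ell r^{1-k}=Cnr$ indices are discarded. They contribute at most $Cnr^{2k+1}=o(nV_0)$ to the sum.

By (12), each remaining index supplies a subset of $\mathcal H$ of volume at least $cV_i$. By the occupancy bound, no point lies in more than $C\ell$ of these subsets. Hence $|\mathcal H|\ge cnV_0/\ell$. The densities are bounded below, so the lemma follows. ∎

*Proof of Theorem 2.* Let $\omega=e^{-s/(10\varepsilon)}$. Call a configuration of $n+n$ points *diffuse* if every entry of its matrix $P$ is less than $1-\omega$. We show that this is unlikely.

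Draw $n+1$ independent points from each distribution. Let $E_{ij}$ be the event that deleting $x_i$ and $y_j$ leaves a diffuse configuration whose set $\mathcal H$ contains $(x_i,y_j)$. The deleted pair is independent of the other points, so Lemmas 4 and 5 give
$$
\mathbb P(E_{ij})\ge n^{-1}\ell^{-C}\big(\mathbb P(\text{diffuse})-3/n\big).\tag{13}
$$

We claim that the $(n+1)^2$ events $E_{ij}$ are disjoint. On $E_{ij}$, extend the potentials of the reduced configuration by choosing
$$
a_i\ge u(x_i)+s/2,\qquad b_j\ge v(y_j)+s/2,\qquad a_i+b_j=\langle x_i,y_j\rangle .
$$
This is possible by the definition of $\mathcal H$, and these conditions force $|a_i|,|b_j|\le C$. The formula for $P$ now defines an $(n+1)\times(n+1)$ matrix $\hat P$. It has $\hat P_{ij}=1$, and its other entries in row $i$ and column $j$ are at most $e^{-s/(2\varepsilon)}$. The remaining block is the diffuse matrix $P$. All row and column sums of $\hat P$ are therefore within $ne^{-s/(2\varepsilon)}$ of one.

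Suppose that $E_{i'j'}$ also occurs, with matrix $\hat P'$. Entrywise, $\log\hat P-\log\hat P'$ is the sum of a function of the row and a function of the column, each bounded by $C/\varepsilon$. All entries lie in $(0,1]$, so summing over entries gives
$$
\sum(\hat P-\hat P')^2\le\sum(\hat P-\hat P')(\log\hat P-\log\hat P')\le\frac{Cn^2}\varepsilon e^{-s/(2\varepsilon)}<\omega^2 .
$$
The last step uses $1/s\le n$ and $s/\varepsilon\ge20\ell$. Thus $\hat P_{i'j'}>1-\omega$. The only entry of $\hat P$ that large is $\hat P_{ij}$, so $(i',j')=(i,j)$. This proves the claim.

Summing (13) over $i$ and $j$ now gives $\mathbb P(\text{diffuse})\le3/n+\ell^C/n$.

Finally, suppose that $P_{ij}\ge1-\omega$, and let $f$ be the indicator of $y_j$. The sample points are almost surely distinct, so $\mathrm{Var}_\beta f\ge1/(2n)$, while
$$
\mathcal E_{\alpha,\psi^*}(f)=\frac1n\sum_lP_{lj}(1-P_{lj})\le\frac{2\omega}n .
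$$
Hence $\tau_\alpha(\psi^*)\ge1/(4\omega)$, and Proposition 1 gives $1-\rho\le8\omega$. ∎

## D Proofs from Section 4

*Proof of Theorem 3.* Partition $M$ into the Voronoi cells of a maximal $\varepsilon/(2L)$-separated set. Each cell has diameter at most $\varepsilon/L$ and contains an open ball of radius $\varepsilon/(4L)$. By the Bishop–Gromov inequality, each cell has $\mu$-mass at least $1/N$, so there are at most $N$ cells. By Chernoff's inequality, with probability at least $1-2Ne^{-n/(12N)}\ge1-\delta$, every cell $Q$ satisfies
$$
\mu(Q)/2\le\alpha(Q)\le3\mu(Q)/2 .
$$
This event does not involve $\beta$ or $\psi$.

For $x,x'$ in the same cell, the costs differ by at most $\varepsilon$. Thus $p_x^\psi\le e^2p_{x'}^\psi$, and variances under the two measures differ by a factor of at most $e^2$. Summing over cells gives
$$
\beta^\psi\le\tfrac32e^2\int p_x^\psi\,d\mu,\qquad \mathcal E_{\alpha,\psi}\ge\tfrac12e^{-2}\,\mathcal E_{\mu,\psi}.
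$$
Since $\varepsilon\le\Gamma$, Lemma 3 yields $\tau_\alpha(\psi)\le3e^4\tau_\mu(\psi)\le6e^4\Gamma/\varepsilon$ for every $\psi$. Also $W\le2LD\le\Gamma$. The result follows from Proposition 1, because $192e^4+18<11000$. ∎

*Proof of Proposition 3.* Euclidean balls of radius $h$ have $\mu$-mass at most $Ch^k$. Take $h=(\delta/(Cn))^{1/k}$. With probability at least $1-\delta$, we have $|x_i-x_1|\ge h$ for all $i\ge2$.

As target points, use $0$ and the distinct unit vectors among $(x_i-x_1)/|x_i-x_1|$, $i\ge2$. Let $p_x$ be the probability vector proportional to $e^{h/(2\varepsilon)}$ at $0$ and to $e^{\langle x-x_1,y\rangle/\varepsilon}$ at each unit vector $y$. Define $\beta=\int p_x\,d\alpha$. The kernel $p_x$ has the form $p_x^\psi$ and produces the marginal $\beta$, so it equals $p_x^{\psi^*}$.

Put $\omega=e^{-h/(2\varepsilon)}$. Then $1-p_{x_1}(0)\le n\omega$, and $p_{x_i}(0)\le\omega$ for $i\ge2$. We may assume $n\omega\le1/4$, since otherwise $16n\omega>1$ and there is nothing to prove. Then $3/(4n)\le\beta(0)\le5/(4n)$.

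The indicator $f$ of $0$ therefore has $\mathrm{Var}_\beta f\ge1/(4n)$ and $\mathcal E_{\alpha,\psi^*}(f)\le2\omega$. Hence $\tau_\alpha(\psi^*)\ge1/(8n\omega)$, and Proposition 1 gives $1-\rho\le16n\omega$. ∎
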